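\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Convergence Theorem for\\ Gossip Learning with Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gossip learning, linear models travel through a peer-to-peer network, where they are averaged in pairs and trained on one record at a time.
Orm\'andi, Heged\H{u}s and Jelasity bounded the average regret along a path in the history of such a model by $G^2(\log t+1)/(2\lambda t)$.
Their proof combines three inequalities: one for the loss, one for the update, and one for the merge.
We replace the three by a single observation: the merged model minimizes a function that differs from the hinge loss by an affine term.
Comparing two values of this function and summing gives the theorem with the same constant.
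The proof takes a few lines and relies on no earlier lemma.
We also show that the step size premise of the original analysis cannot be dropped.
\end{abstract}

\begin{IEEEkeywords}
gossip learning; Pegasos; model averaging; regret; subgradient descent
\end{IEEEkeywords}

\section{Introduction}

A network whose members keep their data private can still train a classifier, if the models are sent to the data.
Gossip learning, introduced by Orm\'andi, Heged\H{u}s and Jelasity~\cite{OHJ}, works in this way.
In their algorithm \textsc{P2PegasosMU}, a node averages the last two models it has received and improves the result by one step of Pegasos~\cite{pegasos}.
Their main theorem states that the logarithmic regret bound of Pegasos survives this averaging.

We aim to prove the theorem with as little work as possible.
The known proof has three estimates.
Strong convexity bounds the regret of a step by an inner product.
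Expanding the update turns the inner product into squared distances.
The Cauchy--Schwarz inequality then passes from the merged model to one of its parents.
These estimates are combined into a fourth, which is summed over the steps.

Our proof obtains the inequality to be summed directly, from the fact that a convex function is smallest where it has a zero subgradient.
None of the three estimates is derived or quoted, and merging needs no inequality of its own.

The contributions are (1) this proof, (2) a sharper bound and a bound for the variant \textsc{P2PegasosUM}, both of which can be read off from it, and (3) an example that clarifies which executions the theorem covers.

Section~\ref{sec:model} recalls the protocol, and Section~\ref{sec:related} reviews earlier proofs.
Section~\ref{sec:idea} explains the idea.
The theorem and its complete proof are in Section~\ref{sec:main}.
Section~\ref{sec:counters} examines the step sizes, and Section~\ref{sec:concl} gives a summary.

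\section{Learning on Fully Distributed Data}
\label{sec:model}

Each node holds one record $(x,y)\in\mathbb{R}^d\times\{-1,1\}$.
For a fixed $\lambda>0$, the cost of a vector $w$ on this record is
\[
\frac{\lambda}{2}\|w\|^2+\max\{0,1-y\langle w,x\rangle\}.
\]
The second term is the \emph{hinge loss}.
We write $w^\star$ for the minimizer of the mean cost over all records.

A model is a vector together with a counter, both initially zero.
Every node periodically sends its newest model to a peer, and messages may be delayed or lost.
The recipient creates a model from two \emph{parents}: the incoming model and the one it received before that (at first, the initial model).
It averages their vectors, sets the new counter $a$ to the larger of their counters plus one, and takes a subgradient step of size $1/(\lambda a)$ on its own cost.
Following parents backwards gives the \emph{history tree} of a model.

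\section{Background and Related Work}
\label{sec:related}

We group earlier work by the part it plays in the proof.

\paragraph{Logarithmic Regret.}
Without merging, the bound is due to Hazan, Agarwal and Kale~\cite{HAK}, and it underlies the analysis of Pegasos~\cite{pegasos}.
The shortest direct treatments we know are those of Lacoste-Julien, Schmidt and Bach~\cite{LSB} and of Bansal and Gupta~\cite{BG}.
Both expand the update and then apply the strong convexity inequality, as does the recent exact analysis of Meunier and Hendrickx~\cite{MH}.
Our final telescoping sum is the one used in all of these works.
Another route views each iterate as the minimizer of quadratic approximations of the past losses; see McMahan~\cite{McMahan}.
It does not apply directly here, since averaging with a model trained on other records destroys that description.

\paragraph{Proximal Methods.}
Deriving an inequality between squared distances from an optimality condition is a classical device, best known from the three-point property of Chen and Teboulle~\cite{CT}.
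We borrow this idea.
In the proximal setting the minimizer is the new iterate.
Our auxiliary function involves both parents and is minimized at their average, which is the point where the regret is measured.

\paragraph{Bounded Subgradients.}
The statement in~\cite{OHJ} bounds the subgradients at every point.
A strongly convex function on $\mathbb{R}^d$ cannot satisfy this, as Nguyen et al.~\cite{Nguyen} point out for similar analyses.
We take no advantage of that.
We assume a bound only on the subgradients actually used, as in~\cite{MH}.

\paragraph{Merging Models.}
The history path used below, and the observation that averaging does no harm along it, come from~\cite{OHJ}.
We know of no other proof of their theorem.
Wang, Xiao and Anagnostopoulos~\cite{WXA} show that counters inherited through a maximum can conceal stale information.
Our example in Section~\ref{sec:counters} rests on a related effect.

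\section{Cancelling the Squares: the Basic Idea}
\label{sec:idea}

A weighted sum of squared distances $\sum_j c_j\|u-p_j\|^2$ is an affine function of $u$ whenever the weights $c_j$ add up to zero.
Its slope can then be read off at any convenient point.

The $i$th step of the protocol involves four points: the origin, at which the regularizer is centered, the two parents, and the new model.
We give them weights proportional to
\[
1,\qquad \frac{i-1}{2},\qquad \frac{i-1}{2},\qquad -i,
\]
and read off the slope at the merged model.
There the two parents cancel each other, because they were averaged.
What remains cancels the slope of the hinge loss, because this is how the update is defined.

\section{Merging and Updating in One Inequality}
\label{sec:main}

\subsection{The Convergence Theorem}

We use the setting of~\cite{OHJ}.
Consider a path $w^{(1)},\ldots,w^{(t+1)}$ in a history tree.
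The parents of $w^{(i+1)}$ are $w_1^{(i)}$ and $w_2^{(i)}$, and $w^{(i)}$ is the one farther from $w^\star$, with ties broken arbitrarily.

Let $\ell_i$ be the hinge loss of the record $(x_i,y_i)$ used to create $w^{(i+1)}$, and let $f_i(w)=\frac{\lambda}{2}\|w\|^2+\ell_i(w)$.
The steps on the path are
\begin{equation}
\label{eq:step}
\bar w^{(i)}=\frac{w_1^{(i)}+w_2^{(i)}}{2},\qquad
w^{(i+1)}=\bar w^{(i)}-\frac{\nabla^{(i)}}{\lambda i}.
\end{equation}
Here $\nabla^{(i)}=\lambda\bar w^{(i)}+s_i$, and $s_i$ is a subgradient of $\ell_i$ at $\bar w^{(i)}$.
Pegasos takes $s_i=-y_ix_i$ if $y_i\langle\bar w^{(i)},x_i\rangle<1$, and $s_i=0$ otherwise.
The indexing and the step size $1/(\lambda i)$ are those from which the proof in~\cite{OHJ} starts; we return to the step size in Section~\ref{sec:counters}.

\begin{theorem}[Theorem 1 of~\cite{OHJ}]
\label{thm:main}
If $\|\nabla^{(i)}\|\le G$ for $1\le i\le t$, then
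\begin{equation}
\label{eq:main}
\frac1t\sum_{i=1}^t\bigl(f_i(\bar w^{(i)})-f_i(w^\star)\bigr)
\le\frac{G^2(\log t+1)}{2\lambda t}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $d_i=\|w^{(i)}-w^\star\|$ and
\begin{multline*}
\phi_i(u)=f_i(u)+\frac{\lambda(i-1)}{4}\sum_{k=1}^{2}\|u-w_k^{(i)}\|^2\\
-\frac{\lambda i}{2}\|u-w^{(i+1)}\|^2.
\end{multline*}
The terms in $\|u\|^2$ cancel, so $\phi_i-\ell_i$ is affine.
By~\eqref{eq:step}, its slope, read off at $\bar w^{(i)}$, is $\lambda\bar w^{(i)}+0-\nabla^{(i)}=-s_i$.
Thus $\phi_i$ is convex and has subgradient $0$ at $\bar w^{(i)}$, so it is minimized there.
Therefore
\begin{multline}
\label{eq:chain}
f_i(\bar w^{(i)})-\frac{G^2}{2\lambda i}
\;\le\;\phi_i(\bar w^{(i)})\;\le\;\phi_i(w^\star)\\
\le\; f_i(w^\star)+\frac{\lambda}{2}\bigl((i-1)d_i^2-i\,d_{i+1}^2\bigr),
\end{multline}
where the outer inequalities hold because the step has length at most $G/(\lambda i)$ and both parents lie within $d_i$ of $w^\star$.
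Sum over $i$.
The last terms add up to $-\lambda t\,d_{t+1}^2/2\le0$, and $\sum_{i=1}^t 1/i\le\log t+1$.
\end{IEEEproof}

\subsection{Consequences of the Proof}

\paragraph{Assumptions.}
The original statement also assumes that every node keeps receiving messages.
This serves only to ensure that updated models exist, so a given path does not need it.
Moreover, the proof works for arbitrary convex losses $\ell_i$ and any reference point $w^\star$.

If all records satisfy $\|x\|\le R$, one can take $G=2R$, as in the sequential case~\cite{LSB}.
Indeed, every new model is a convex combination of its parents and a vector $yx/\lambda$ or $0$.
Hence all models have norm at most $R/\lambda$.

\paragraph{The gain from merging.}
The first inequality in~\eqref{eq:chain} discards the middle term of $\phi_i(\bar w^{(i)})$.
Keeping it lowers the right side of~\eqref{eq:main} by
\[
\frac{\lambda}{8t}\sum_{i=1}^t(i-1)\|w_1^{(i)}-w_2^{(i)}\|^2.
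\]
Disagreement between the parents thus improves the bound, much as in the ambiguity decomposition of Krogh and Vedelsby~\cite{KV}.

\paragraph{Updating before merging.}
\textsc{P2PegasosUM} updates both parents and then averages the results.
A bound for it is announced in~\cite{OHJ} without details.
To obtain one, let $w^{(i)}$ be the parent whose updated version $v^{(i)}$ is farther from $w^\star$.
Suppose again that this update has step size $1/(\lambda i)$ and a subgradient of norm at most $G$.
In $\phi_i$, replace both parents by $w^{(i)}$ and the new model by $v^{(i)}$.
Since $w^{(i+1)}$ is the midpoint of the updated parents, $\|v^{(i)}-w^\star\|\ge d_{i+1}$.
So~\eqref{eq:chain} and~\eqref{eq:main} hold with $w^{(i)}$ in place of $\bar w^{(i)}$.

\section{Results for Unequal Counters}
\label{sec:counters}

This section is not needed for the proof.
Let $a_i$ be the counter of $w^{(i+1)}$, and put $a_0=0$.
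The recurrence~\eqref{eq:step}, which~\cite{OHJ} takes as given, corresponds to $a_i=i$.
This holds, for instance, if the path starts at an initial model and merged models always have equal counters.
In general, a counter can jump.

Our proof covers such executions too.
Writing $a_i$ for $i$ in the coefficients of~\eqref{eq:step}, $\phi_i$ and~\eqref{eq:chain}, and summing, gives
\begin{multline}
\label{eq:general}
\sum_{i=1}^t\bigl(f_i(\bar w^{(i)})-f_i(w^\star)\bigr)
\le\frac{G^2}{2\lambda}\sum_{i=1}^t\frac1{a_i}\\
+\frac{\lambda}{2}\sum_{i=1}^t(a_i-a_{i-1}-1)d_i^2.
\end{multline}
The last sum is the usual correction for general step sizes (compare~\cite[Lemma~3.3]{MH}), and it vanishes when $a_i=i$.
We now show that~\eqref{eq:main} can fail when it does not vanish.

\subsection{Setup}

Let $\lambda=2$, and let three nodes $A$, $B$, $C$ each hold the record $(1,1)$, with $d=1$.
For $w\le1$ the cost is $(w-\frac12)^2+\frac34$, and $w^\star=\frac12$.
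An update with counter $a$ multiplies the error $\frac12-w$ by $1-1/a$.
All models stay in $[0,\frac12]$, so we may take $G=1$.

In a \emph{relay}, a node delivers its newest model to the same peer twice in a row.
The newest model of the peer then has that model as both parents.
Consider the following schedule, during which all other messages are lost.
\begin{enumerate}
\item Make $t$ relays back and forth between $A$ and $B$. They produce the vector $\frac12$ with counter $t$.
\item Deliver this model once to $C$, which merges it with its initial model and updates the result.
\item Starting from $C$, make $t-1$ relays back and forth between $C$ and $A$. Call the last model $w^{(t+1)}$.
\end{enumerate}
Afterwards, let all nodes receive messages regularly.

\subsection{Results and Discussion}

The path to $w^{(t+1)}$ starts at the initial model of $C$, so $\bar w^{(1)}=\frac14$ and $a_i=t+i$.
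For $1\le i\le t$,
\[
\frac12-\bar w^{(i)}=\frac14\prod_{j=1}^{i-1}\Bigl(1-\frac1{t+j}\Bigr)
=\frac{t}{4(t+i-1)}>\frac18.
\]
The left side of~\eqref{eq:main} therefore exceeds $1/64$.
The right side is $(\log t+1)/(4t)$, which is smaller for all $t\ge100$.

Thus~\eqref{eq:main} cannot be proved for every asynchronous execution, and the theorem of~\cite{OHJ} has to be read with its premise~\eqref{eq:step}.
Our schedule is adversarial and finite, so it says nothing against the typical or limiting behavior of the protocol.

\section{Conclusions}
\label{sec:concl}

We proved the convergence theorem for \textsc{P2PegasosMU} with its original constant, assuming bounded subgradients only along the path.
The merge rule and the update rule together say that one convex function has a zero subgradient at the merged model.
This fact takes the place of the three estimates of the earlier proof, leaving only the classical telescoping sum.
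As in~\cite{OHJ}, the result concerns the records met along the path.
Turning it into a bound on the mean cost over all records requires knowledge of their distribution, which we have not studied.

\end{document}
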